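\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\sat}{\mathrm{sat}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PJR}{\text{PJR}}
\newcommand{\EJR}{\text{EJR}}
\newcommand{\EJRplus}{\text{EJR+}}
\newcommand{\price}{\mathcal{P}^{n,\ell}}

\title{Tight Prices of PJR, EJR and EJR+ in Temporal Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much utilitarian welfare must be given up for proportional representation when $n$ voters make a decision in each of $\ell\ge n$ rounds. Teh (2026) settled this question for justified representation (JR). For the stronger axioms PJR, EJR and EJR+, the known bounds on the price were $n$ from above and, when $n$ divides $\ell$, $\Omega(\sqrt n)$ from below. We give explicit formulas for all three prices at every horizon $\ell\ge n$. They are accurate up to an additive constant for PJR, and up to a factor $1+o(1)$ for EJR and EJR+. The prices never exceed $(\frac12+o(1))\sqrt n$, and their order of growth depends on the arithmetic of $\ell/n$. For example, all three are $\Theta(\sqrt n)$ at $\ell=2n$, whereas at $\ell=2n-1$ the price of PJR is $\Theta(n^{1/3})$ and the prices of EJR and EJR+ are $\Theta(n^{2/5})$. Thus EJR can be polynomially more expensive than PJR, while EJR+ has asymptotically the same price as EJR. Our guarantee for EJR+ is achieved in polynomial time.
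\end{abstract}

\section{Introduction}
A group that decides repeatedly, say on the topic of a weekly seminar, can compensate those who lose one vote by letting them win another. \emph{Temporal voting} models this possibility: $n$ voters submit approval ballots for each of $\ell$ rounds, and one candidate is chosen per round. Fairness to groups is expressed by four increasingly strong axioms: justified representation (JR), proportional JR (PJR), extended JR (EJR), and EJR+ \cite{bulteau,chandak,phillips}. Each can always be satisfied, but each may force us to pass over the most popular candidate in many rounds.

Teh~\cite{teh} measured the resulting loss by the \emph{price} of an axiom, the largest factor by which it can reduce the optimal utilitarian welfare. For nonempty ballots and $\ell\ge n$, that paper proves an essentially tight bound of $\ell/(\ell-n+2\sqrt n-1)$ for JR. It then separates JR from the other three axioms by showing that their prices are $\Omega(\sqrt n)$ when $\ell$ is a multiple of $n$. Its upper bound for these axioms is $n$, and it asks for sharper estimates.

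Two questions therefore remain. (1) What are the prices of PJR, EJR and EJR+ as functions of $n$ and $\ell$? (2) Do these prices differ from one another?

\subsection{Our Contributions}
We answer both questions. Define
\begin{equation}\label{eq:rho}
\rho_1:=\min_{s}\left(\frac{s\ell \bmod n}{s\ell}+2\sqrt{\frac sn}\right),
\qquad
\rho_2:=\min_{s}\left(\frac{s\ell \bmod n}{s^2\ell}+2\sqrt{\frac sn}\right),
\end{equation}
where $s$ ranges over the positive integers.

In Section~\ref{sec:price}, we prove that the price of PJR is $1/\rho_1+O(1)$ and that the prices of EJR and EJR+ are $(1+o(1))/\rho_2$, uniformly over $\ell\ge n$ (Theorem~\ref{thm:main}). The upper bound for EJR+ comes from a polynomial-time local search.

In Section~\ref{sec:horizon}, we evaluate these formulas; see Table~\ref{tab}. As the horizon varies, the price of PJR ranges from $\Theta(n^{1/3})$ to $\Theta(\sqrt n)$, and that of EJR from $\Theta(n^{2/5})$ to $\Theta(\sqrt n)$. Adding one round can move both from the bottom of their range to the top. We also show that the gap between PJR and EJR requires preferences that change over time.

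\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Horizon & JR \cite{teh} & PJR & EJR and EJR+\\
\midrule
$\ell=2n$ & $\sim 2$ & $\sim\frac12 n^{1/2}$ & $\sim\frac12 n^{1/2}$\\[2pt]
$\ell=2n-1$ & $\sim 2$ & $\sim\frac13(2n)^{1/3}$ & $\sim\frac25 n^{2/5}$\\[2pt]
$\ell=\lceil\sqrt2\,n\rceil$ & $\Theta(1)$ & $\Theta(n^{2/5})$ & $\Theta(n^{3/7})$\\[2pt]
$\ell/n^{3/2}\to\infty$ & $\sim 1$ & $\sim\frac12 n^{1/2}$ & $\sim\frac12 n^{1/2}$\\
\bottomrule
\end{tabular}
\caption{Prices as $n\to\infty$. The last two columns follow from Corollary~\ref{cor:horizon}.}
\label{tab}
\end{table}

\subsection{Related Work}

\paragraph{Temporal voting.}
The temporal versions of JR and PJR are due to Bulteau et al.~\cite{bulteau}, that of EJR to Chandak et al.~\cite{chandak}, and that of EJR+ to Phillips et al.~\cite{phillips}. The latter two papers satisfy their axioms by local search for Proportional Approval Voting (PAV), following Aziz et al.~\cite{aziz}. Our analysis of EJR+ builds on their method of summing single-round exchanges. Teh~\cite{tehfjr} recently perturbed the PAV score for a different purpose, namely to compute outcomes with full justified representation (FJR) and its strengthening FJR+.

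Our PJR construction borrows two devices. One is Phragm\'en-style voter loads, which Chandak et al.~\cite{chandak} use to establish PJR. The other is the greedy selection of disjoint cohesive groups \cite{bredereck}, which has also been used in the temporal model \cite{verifying,phillips}.

\paragraph{Proportionality in multiwinner voting.}
For committees of size $k$, the welfare prices of JR and EJR are both $\Theta(\sqrt k)$ \cite{lackner,priceJR}. Brill and Peters~\cite{completing} obtain a $2/\sqrt k-2/k$ fraction of the optimum by letting voters pay for candidates and filling the remaining seats by approval score, an idea that we also use. Baychkov~\cite{baychkov} proves the same guarantee for PAV, and Proposition~\ref{prop:pav} is a temporal counterpart of that result. These bounds do not transfer directly, because a committee of candidate--round pairs need not contain one pair per round. Static temporal elections coincide with approval-based apportionment, and for them we analyze the majoritarian portioning rule of Brill et al.~\cite{apportionment}.

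\paragraph{Welfare-proportionality tradeoffs.}
The closest work is that of Teh~\cite{teh}. Earlier, Elkind et al.~\cite{temporalelections} studied the price of an individual proportionality axiom in temporal elections, and Michorzewski et al.~\cite{budget} obtained square-root bounds for divisible budgets. Our lower bounds start from the construction used in \cite{teh,temporalelections}, in which one popular block faces many isolated voters. We replace the isolated voters by groups whose size and number of agreeing rounds are adapted to the horizon.

\section{Preliminaries}
Write $[k]=\{1,\dots,k\}$. A \emph{temporal election} has a set $N$ of $n$ voters, a finite candidate set $P$, a number of rounds $\ell$, and an approval set $A_{i,r}\subseteq P$ for every $i\in N$ and $r\in[\ell]$. As in the price analysis of \cite{teh}, we assume throughout that $\ell\ge n$ and that elections are \emph{complete}, meaning that no $A_{i,r}$ is empty. Preferences are \emph{static} if $A_{i,r}$ does not depend on $r$.

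A \emph{group} is a nonempty set of voters. It \emph{agrees} in a round if its members approve a common candidate there. For an \emph{outcome} $\mathbf o\in P^\ell$ and a group $S$, let $\sat_S(\mathbf o)$ count the rounds $r$ with $o_r\in\bigcup_{i\in S}A_{i,r}$, and abbreviate $\sat_{\{i\}}$ to $\sat_i$.

\subsection{Proportional Representation Axioms}
Let $t(S)$ be the number of rounds in which $S$ agrees, and let $d(S):=\lfloor t(S)|S|/n\rfloor$.

\begin{definition}[PJR/EJR \cite{bulteau,chandak}]
An outcome $\mathbf o$ provides \emph{PJR} if $\sat_S(\mathbf o)\ge d(S)$ for all groups $S$. It provides \emph{EJR} if $\max_{i\in S}\sat_i(\mathbf o)\ge d(S)$ for all groups $S$.
\end{definition}

\begin{definition}[EJR+ \cite{phillips}]
For $\sigma\in[n]$ and $\tau\in[\ell]$, a group is \emph{$(\sigma,\tau)$-cohesive} if there are $\tau$ rounds in each of which some $\sigma$ of its members agree. An outcome $\mathbf o$ provides \emph{EJR+} if, whenever a $(\sigma,\tau)$-cohesive group $S$ agrees in a round $r$, we have $\max_{i\in S}\sat_i(\mathbf o)\ge\lfloor\sigma\tau/n\rfloor$ or $o_r\in\bigcap_{i\in S}A_{i,r}$.
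\end{definition}

EJR+ implies EJR \cite[Prop.~3.6]{phillips}, which implies PJR. Let $H(u):=\sum_{j=1}^u1/j$. The \emph{PAV score} of $\mathbf o$ is $\sum_iH(\sat_i(\mathbf o))$. We use the following result.

\begin{theorem}[{\cite[Thm.~3.9]{phillips}}]\label{thm:known}
If no change to a single round raises the PAV score of an outcome by more than $1/(2\ell^2)$, then the outcome provides EJR+. Such an outcome can be found in polynomial time.
\end{theorem}

\subsection{Price of Proportional Representation}
The \emph{welfare} of $\mathbf o$ is $\sum_i\sat_i(\mathbf o)$. In each round $r$, fix a \emph{top candidate}, that is, one with the most approvals. Let $K_r$ be the set of its approvers, and put
\[
k_r:=|K_r|,\qquad \OPT:=\sum_r k_r,\qquad \bar k:=\OPT/\ell,\qquad \kappa:=\bar k/n.
\]
Then $\OPT$ is the maximum welfare. The \emph{price} $\price(\Phi)$ of an axiom $\Phi$ is the supremum, over complete elections with $n$ voters and $\ell$ rounds, of $\OPT$ divided by the maximum welfare of an outcome providing $\Phi$. By the implications above,
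\begin{equation}\label{eq:order}
\price(\PJR)\le\price(\EJR)\le\price(\EJRplus).
\end{equation}

Let $\alpha:=\ell/n$ and $a:=\lfloor\alpha\rfloor$, so that $1\le a\le\alpha<2a$. Applied to singletons, each of the three axioms gives every voter satisfaction at least $a$. More generally, $s$ voters who always agree have a quota of $\alpha s$ rounds, of which the fraction
\[
\delta(s):=1-\frac{\lfloor\alpha s\rfloor}{\alpha s}=\frac{s\ell\bmod n}{s\ell}<\frac1s
\]
is lost to rounding. The first terms in \eqref{eq:rho} are $\delta(s)$ and $\delta(s)/s$. Taking $s=\lceil n^{1/3}\rceil$ and $s=\lceil n^{1/5}\rceil$ gives the upper bounds in
\begin{equation}\label{eq:range}
2n^{-1/2}\le\rho_2\le\rho_1\le4n^{-1/3},\qquad\rho_2\le4n^{-2/5}.
\end{equation}
All asymptotic statements are for $n\to\infty$, uniformly over $\ell\ge n$.

\section{Price of PJR, EJR and EJR+}\label{sec:price}
This section states our bounds and explains the ideas behind them. Full proofs are in Appendix~\ref{app:price}. We start with the lower bounds.

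\begin{proposition}\label{prop:lower}
If $\rho_1\le\frac12$, then $\price(\PJR)\ge1/\rho_1-\frac14$, and this bound is witnessed by an election with static preferences. If $\rho_2\le\frac12$, then
\[
\price(\EJR)\ge\frac{1-\sqrt{\rho_2}}{1+\rho_2}\cdot\frac1{\rho_2}.
\]
\end{proposition}

Both elections have a popular block of about $\sqrt{sn}$ voters. For PJR, the other voters form disjoint parties of size $s$, and rounding leaves a $\delta(s)$ fraction of their quotas free. For EJR, every $s$ of the other voters agree, but only in as many rounds as they need to claim $\lfloor\alpha s\rfloor$. The remaining $\delta(s)$ fraction of the rounds can serve just one voter at a time. It takes $s$ such rounds to replace one round of agreement, so the free fraction falls to $\delta(s)/s$.

Turning to upper bounds, PAV already improves the bound $n$ of \cite{teh} to $O(\sqrt n)$.

\begin{proposition}\label{prop:pav}
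For $\ell\ge n\ge2$, we have $\price(\EJRplus)\le\ell/(2\sqrt{a\ell}-a-1)$. In particular, if $\ell=an$, then $\price(\EJRplus)\le n/(2\sqrt n-1-1/a)$.
\end{proposition}

When $n$ divides $\ell$, this matches Proposition~\ref{prop:lower} up to an additive constant. At other horizons it can be polynomially too large, and we must turn the rounding losses into welfare. We first do so for PJR.

\begin{theorem}\label{thm:pjr}
If $\rho_1\le1/14$, then every complete election has an outcome that provides PJR and has welfare at least $(1-7\rho_1)\rho_1\OPT$. Consequently, $\price(\PJR)\le1/\rho_1+14$.
\end{theorem}

The supporters of the top candidates first pay for the most valuable rounds. We then cover the outstanding claims by disjoint groups. A large group produces welfare when it is served, while a small group leaves part of its quota unused. Under PJR, most of a group's claim can be met by serving its members one at a time, which is possible in any round. This lets us spend the unused quotas on the most valuable rounds that remain.

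EJR does not offer this freedom, so we use a different method.

\begin{theorem}\label{thm:ejr}
Let $\eta\in(0,\frac1{10})$ be rational, and suppose that $\rho_2\le\eta^6/64$. Then every complete election has an outcome that provides EJR+ and has welfare at least $(1-10\eta)\rho_2\OPT$. Given the election and $\eta$, such an outcome can be computed in polynomial time.
\end{theorem}

The usual PAV exchange argument uses only the rounds in which a group is cohesive. In a complete election the other rounds also contribute, and this creates slack. We spend the slack on a reward for \emph{reserving} rounds for their top candidates. The slack may vanish for groups with large claims, so the reward is phased out as a welfare target is approached. Satisfaction from reserved rounds is left out of the PAV score, so the supporters of the top candidates also receive their own proportional share.

Together, these bounds give our main result.

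\begin{theorem}\label{thm:main}
Uniformly over $\ell\ge n$,
\[
\price(\PJR)=\frac1{\rho_1}+O(1),\qquad
\price(\Phi)=\frac{1+o(1)}{\rho_2}\quad\text{for }\Phi\in\{\EJR,\EJRplus\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:range}, $\rho_1$ and $\rho_2$ tend to zero uniformly. Combine \eqref{eq:order} with Proposition~\ref{prop:lower}, Theorem~\ref{thm:pjr}, and Theorem~\ref{thm:ejr} for a rational $\eta\in[2\rho_2^{1/6},3\rho_2^{1/6}]$.
\end{proof}

\section{Dependence on the Horizon}\label{sec:horizon}
The formulas \eqref{eq:rho} make proportionality most expensive when $\ell/n$ equals, or slightly exceeds, a fraction with a small denominator. The next result gives the extreme orders of growth and an intermediate case. Proofs for this section are in Appendix~\ref{app:horizon}.

\begin{corollary}\label{cor:horizon}
Let $\Phi\in\{\EJR,\EJRplus\}$.
\begin{enumerate}
\item[(i)] For all $\ell\ge n$, we have $\price(\PJR)=\Omega(n^{1/3})$ and $\price(\Phi)=\Omega(n^{2/5})$, and both prices are at most $(\frac12+o(1))\sqrt n$.
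\item[(ii)] Both prices are $\frac12\sqrt n+O(1)$ if $n$ divides $\ell$, and $(\frac12+o(1))\sqrt n$ if $\ell/n^{3/2}\to\infty$.
\item[(iii)] If $\ell=bn-1$ for a fixed integer $b\ge2$, then $\price(\PJR)\sim\frac13(bn)^{1/3}$ and $\price(\Phi)\sim\frac15(16bn^2)^{1/5}$.
\item[(iv)] If $\ell=\lceil\sqrt2\,n\rceil$, then $\price(\PJR)=\Theta(n^{2/5})$ and $\price(\Phi)=\Theta(n^{3/7})$.
\end{enumerate}
\end{corollary}

In particular, the $\Omega(\sqrt n)$ bound of \cite[Thm.~3.6]{teh} is tight at the horizons it covers, but it does not extend to all $\ell=\Theta(n)$. Parts (iii) and (iv) separate PJR from EJR by a polynomial factor. This separation disappears when ballots do not change.

\begin{proposition}\label{prop:static}
Over complete elections with static preferences, each of PJR, EJR and EJR+ has price $1/\rho_1+O(1)$.
\end{proposition}

\section{Conclusion}
We determined the prices of PJR, EJR and EJR+, including their leading constants, at every horizon $\ell\ge n$. Strengthening PJR to EJR can raise the price polynomially, whereas strengthening EJR to EJR+ changes it only by lower-order terms.

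Several questions remain. Our PJR construction searches over all groups, and we do not know whether its guarantee is achievable in polynomial time. Our EJR lower bound may use superpolynomially many candidates, so the dependence on their number deserves study. It would also be interesting to find corresponding formulas for $\ell<n$ and for FJR and FJR+ \cite{phillips,tehfjr}.

\appendix
\section{Omitted Proofs in Section~\ref{sec:price}}\label{app:price}

\subsection{Proof of Proposition~\ref{prop:lower}}
\paragraph{PJR.}
Let $s$ attain $\rho:=\rho_1$, so that $s/n\le\rho^2/4\le1/16$. Choose the integer $k\in[\sqrt{sn},\sqrt{sn}+s)$ for which $s$ divides $n-k$. Then $s\le k<n$. Split the voters into a block of size $k$ and $(n-k)/s$ parties of size $s$. In every round, the block approves only a candidate $z$, and each party approves only a candidate of its own. Thus $\OPT=k\ell$.

PJR gives each party at least $\lfloor\alpha s\rfloor$ rounds. Hence $z$ is chosen at most
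\[
\ell-\ell(1-k/n)(1-\delta(s))\le\ell\,(\delta(s)+k/n)
\]
times. Every other round has welfare at most $s$. So the welfare $W$ of a PJR outcome satisfies
\[
\frac W{\OPT}\le\delta(s)+\frac kn+\frac sk\le\delta(s)+2\sqrt{\frac sn}+\frac sn\le\rho+\frac{\rho^2}4.
\]
The reciprocal of the right-hand side is at least $1/\rho-1/4$.

\paragraph{EJR.}
Let $s$ attain $\rho:=\rho_2$. Again $s/n\le\rho^2/4\le1/16$. Put
\[
\delta:=\delta(s),\qquad d:=\lfloor\alpha s\rfloor,\qquad t:=\lceil dn/s\rceil,\qquad k:=\lceil\sqrt{sn}\,\rceil.
\]
Then $(1-\delta)\ell\le t\le\ell$, $k+s\le n$, and $\delta^2\le\delta/s\le\rho$.

Split the voters into a block of size $k$ and a set $D$ of size $n-k$. In the first $t$ rounds, the block approves only $z$, and each $s$-element subset of $D$ has a candidate approved by exactly its members. In the other rounds, each voter approves only a private candidate. This election is complete, and $\OPT\ge kt\ge(1-\sqrt\rho)k\ell$.

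Consider an EJR outcome, and suppose that it chooses $z$ in $x$ of the first $t$ rounds. Every $s$-element subset of $D$ contains a voter with satisfaction at least $\lfloor ts/n\rfloor\ge d$. So fewer than $s$ voters of $D$ have satisfaction below $d$. Bounding the total satisfaction of the voters in $D$ from both sides gives
\[
(n-k-s)d\le s(t-x)+(\ell-t)\le dn+s-sx+\delta\ell.
\]
Since $d\le\alpha s$ and $\ell\ge n$, it follows that $x/\ell\le\delta/s+(k+s+1)/n$. The welfare $W$ is at most $kx+s\ell$. Therefore
\[
\frac W{k\ell}\le\frac\delta s+2\sqrt{\frac sn}+\frac{s+2}n\le\rho+\rho^2,
\]
and the bound on $\OPT$ completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:pav}}
Take an outcome of maximum PAV score, with satisfactions $u_i$ and welfare $W$. It provides EJR+ by Theorem~\ref{thm:known}, so $u_i\ge a$ for all $i$. Let $X:=\sum_i(u_i-a)=W-an$.

Removing the winner of round $r$ lowers the score by $p_r:=\sum_{i:\,o_r\in A_{i,r}}1/u_i$, and $\sum_rp_r=n$. Inserting the top candidate in its place cannot regain more than $p_r$. By the Cauchy--Schwarz inequality,
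\[
p_r\ge\sum_{i\in K_r}\frac1{u_i+1}\ge\frac{k_r^2}{X+(a+1)k_r}.
\]
Summing over $r$ and applying Cauchy--Schwarz again yields $n\ge\ell\bar k^2/(X+(a+1)\bar k)$. Hence
\[
\frac W{\bar k}\ge\frac{an}{\bar k}+\alpha\bar k-a-1\ge2\sqrt{a\ell}-a-1.
\]
The right-hand side is positive for $n\ge2$, and $\OPT=\ell\bar k$. \qed

\subsection{Proof of Theorem~\ref{thm:pjr}}
Write $\rho:=\rho_1$ and $\theta:=\bar k\max\{\rho-\kappa,0\}$. The following lemma bounds the combined value of a group's unused quota and of the rounds that serve it.

\begin{lemma}\label{lem:group}
Suppose that $\rho\le1$. For all integers $s\ge1$ and $0\le d\le\alpha s$,
\[
(\alpha s-d)\bar k+d\min\{s,\theta\}\ge(1-\rho)\alpha s\theta.
\]
\end{lemma}

\begin{proof}
Let $w:=\min\{s,\theta\}\le\rho\bar k$ and $x:=1-d/(\alpha s)\ge\delta(s)$. The left-hand side equals $\alpha s\,(x(\bar k-w)+w)$, which is at least $(1-\rho)\alpha s\,(x\bar k+w)$. It remains to show that $x\bar k+w\ge\theta$. This is clear if $w=\theta$. Otherwise $w=s<\theta$, and $s/\bar k+\kappa\ge2\sqrt{s/n}$ gives $x+s/\bar k\ge\rho-\kappa=\theta/\bar k$.
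\end{proof}

Relabel the rounds so that $k_1\ge\dots\ge k_\ell$. For a vector $y$ indexed by voters, write $y(S):=\sum_{i\in S}y_i$.

\paragraph{Step 1: Paying for the best rounds.}
Let $q$ be the largest integer in $[an]$ with $q\le\alpha k_q$. It exists because $k_1\ge1$. For $r=1,\dots,q$ in turn, we distribute one unit of load among the voters of $K_r$, keeping every load in $\{0,1,\dots,a\}\cup(a,\alpha]$.

If some voter of $K_r$ has load at most $a-1$, she takes the whole unit. Otherwise all voters of $K_r$ have load at least $a$, and we split the unit among them without exceeding $\alpha$. This is possible because their remaining capacity is at least $\alpha k_r-(r-1)\ge q-(r-1)\ge1$.

Let $y_i$ be the final loads, and let $\pi_i:=\max\{a-y_i,0\}$, which is an integer. We will choose the top candidates in rounds $1,\dots,q$. Each group $S$ is then satisfied in at least $\lceil y(S)\rceil$ of these rounds.

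\paragraph{Step 2: Covering the remaining claims.}
Define the residual claim of a group by
\[
e(S):=d(S)-\lceil y(S)\rceil-\pi(S).
\]
Repeatedly select, among the voters not yet selected, a group maximizing $e$. Stop when no group with $e\ge0$ remains. Call the selected groups $S_1,S_2,\dots$, and write $s_j:=|S_j|$, $d_j:=d(S_j)$ and $e_j:=e(S_j)$.

A voter with $y_i\le a$ has $e(\{i\})=0$. So every unselected voter has $y_i>a$ and $\pi_i=0$. There are at most $q/a$ such voters, whence
\begin{equation}\label{eq:mass}
\sum_j\alpha s_j\ge\ell-2q.
\end{equation}

We will give each voter $i$ exactly $\pi_i$ \emph{personal} rounds, in which she approves the winner. We will also give each $S_j$ exactly $e_j$ \emph{joint} rounds, in which all its members approve the winner. All these rounds will be distinct and later than $q$.

This suffices for PJR. Indeed, the first $q$ rounds and the personal rounds satisfy any group $S$ at least $d(S)-e(S)$ times. If $e(S)>0$, then $S$ meets some $S_j$. The first such $S_j$ has $e_j\ge e(S)$, since $S$ was available when $S_j$ was selected. Its joint rounds supply the rest.

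The group $S_j$ needs $c_j:=e_j+\pi(S_j)=d_j-\lceil y(S_j)\rceil$ rounds in total. Since $\ell-q=\sum_i(\alpha-y_i)$ and $y_i\le\alpha$, the number of spare rounds is
\begin{equation}\label{eq:spare}
f:=\ell-q-\sum_jc_j\ge\sum_j(\alpha s_j-d_j)\ge0.
\end{equation}

\paragraph{Step 3: Scheduling.}
Choose the top candidates in the first $v:=\min\{q+f,an\}\ge q$ rounds. Put
\[
\tilde m_j:=\min\{c_j,\ d_j-s_jv/n\}.
\]
As $y_i+\pi_i\ge a$ for all $i$, we have $e_j\le d_j-as_j\le d_j-s_jv/n$. Thus $e_j\le\tilde m_j\le c_j$.

The group $S_j$ agrees in at least $t(S_j)-v$ rounds after round $v$, and $\tilde m_j\le(t(S_j)-v)s_j/n$. We can therefore assign it a fractional amount $\tilde m_j$ of these rounds, using at most a fraction $s_j/n$ of each. The groups are disjoint, so no round is overused.

Consider all fractional assignments of rounds after $v$ to groups that agree in them, in which each round is used at most once and each $S_j$ receives between $e_j$ and $c_j$. They form an integral polytope, because the incidence matrix of a bipartite graph is totally unimodular. Let $w_j:=\min\{s_j,\theta\}$. It follows that some integral assignment gives each $S_j$ a number $m_j\in[e_j,c_j]$ of rounds, with $\sum_jw_jm_j\ge\sum_jw_j\tilde m_j$.

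In each round assigned to $S_j$, choose a candidate that all of $S_j$ approves. Designate $e_j$ of these rounds as joint, and the other $m_j-e_j\le\pi(S_j)$ as personal rounds of its members. Since $\ell-v\ge\sum_jc_j$, enough rounds remain for the outstanding personal rounds, and by completeness these can be placed anywhere. Fill any other rounds arbitrarily. By Step~2, the outcome provides PJR.

\paragraph{Step 4: Welfare.}
Each $y(S_j)$ is zero or at least one, so $\lceil y(S_j)\rceil\le2y(S_j)$. Hence $\sum_j(d_j-\tilde m_j)\le2q+v\le3v$. The welfare $W$ therefore satisfies
\[
W\ge v\bar k+\sum_jw_jm_j\ge v\bar k+\sum_jw_jd_j-3v\theta.
\]
We may assume that $W<\rho\,\OPT$. Then $v<\rho\ell<an$, so $v=q+f$. By \eqref{eq:spare}, Lemma~\ref{lem:group} and \eqref{eq:mass},
\begin{align*}
W&\ge q\bar k+\sum_j\bigl((\alpha s_j-d_j)\bar k+w_jd_j\bigr)-3\rho\ell\theta\\
&\ge q\bar k+(1-\rho)(1-2\rho)\ell\theta-3\rho\ell\theta
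\ \ge\ q\bar k+(1-6\rho)\ell\theta.
\end{align*}
Since $q<an$, the maximality of $q$ gives $\alpha k_{q+1}<q+1$. Thus
\[
\OPT\le W+\ell k_{q+1}<\rho\,\OPT+n(q+1),
\]
and so $q/\ell\ge(1-\rho)\kappa-1/\ell$. Finally, $1/\ell\le\rho^2/4$ by \eqref{eq:range}. We conclude that
\[
\frac W\OPT\ge(1-\rho)\kappa-\frac{\rho^2}4+(1-6\rho)\max\{\rho-\kappa,0\}\ge(1-7\rho)\rho.
\]
The reciprocal of the last expression is $1/\rho+7/(1-7\rho)\le1/\rho+14$. \qed

\subsection{Proof of Theorem~\ref{thm:ejr}}
Write $\rho:=\rho_2$. We first quantify the slack in the claim of a cohesive group.

\begin{lemma}\label{lem:slack}
Suppose that $\rho\le1$. Let $d,\sigma,\tau$ be positive integers with $\tau\le\ell$ and $dn\le\sigma\tau$, and put $\varepsilon:=\alpha/d-1/\sigma$. Then $\varepsilon\ge0$,
\[
\sigma\tau+(\ell-\tau)\ge(1+\varepsilon)dn,\qquad\text{and}\qquad
\varepsilon+2\sqrt{d/\ell}\ge(1-\sqrt\rho)\rho.
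\]
\end{lemma}

\begin{proof}
We have $d\le\alpha\sigma$, so $\varepsilon\ge0$. Also $(\sigma-1)\tau+\ell\ge(\sigma-1)dn/\sigma+\ell=(1+\varepsilon)dn$.

For the last inequality, we may assume that $\varepsilon<\rho$. Let $s:=\lceil d/\alpha\rceil\le\sigma$ and $x:=1-d/(\alpha s)$. Then $\delta(s)\le x<1/s$, and $\varepsilon\ge\alpha/d-1/s=x\alpha/d\ge x/s$. In particular, $x^2\le x/s<\rho$. Since $d/\ell=(1-x)s/n$,
\[
\varepsilon+2\sqrt{d/\ell}\ge\delta(s)/s+2(1-x)\sqrt{s/n}\ge(1-\sqrt\rho)\rho.\qedhere
\]
\end{proof}

\paragraph{Step 1: The algorithm.}
Let $\gamma:=\eta^3/2$. The hypothesis says that $\rho\le\gamma^2/16$. It implies $\sqrt\rho\le\eta$ and, by \eqref{eq:range}, $\gamma n\ge12$. Compute a rational $\hat\rho\in[(1-2\eta)\rho,(1-\eta)\rho]$. This takes polynomial time, as the minimum in \eqref{eq:rho} is attained at some $s\le n$.

If $\hat\rho\,\OPT\le n$, return the outcome from Theorem~\ref{thm:known}, whose welfare is at least $n$. Otherwise, define
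\[
v_r:=\min\{k_r,\gamma n\},\qquad
\lambda:=\frac{(1+2\eta)n}{\sum_rv_r},\qquad
T:=\max\Bigl\{1,\frac{\hat\rho-\kappa}\lambda\Bigr\},\qquad
\Delta:=\gamma nT.
\]
Since $\gamma k_r\le v_r\le k_r$, we have $n/\OPT\le\lambda\le2\rho/\gamma$. Hence
\begin{equation}\label{eq:small}
\lambda\le\lambda T\le2\rho/\gamma\le\gamma/8.
\end{equation}

Let $h(u):=\sum_{j=1}^u\min\{1,T/j\}$. Let $\psi:\mathbb R\to\mathbb R$ be the concave function with $\psi(0)=0$ whose derivative equals $1$ up to $(1-3\eta)nT$, equals $0$ from $(1-2\eta)nT$ on, and decreases linearly in between. Then $\psi\le nT$, and for all $x$,
\begin{equation}\label{eq:lip}
\psi'(x-\Delta)-\psi'(x+\Delta)\le\frac{2\Delta}{\eta nT}=\eta^2.
\end{equation}

A \emph{state} marks each round as \emph{reserved} or \emph{ordinary}, and chooses a candidate in each ordinary round. Its outcome uses the top candidate in each reserved round. Let $u_i$ be the satisfaction of voter $i$ from the ordinary rounds alone, and put
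\begin{gather*}
F:=\sum_iH(u_i),\qquad Z:=\sum_ih(u_i),\qquad Q:=Z+\sum_{r\text{ reserved}}v_r,\\
\Psi:=F+\eta\lambda Z+(1-\eta)\lambda\,\psi(Q).
\end{gather*}
Start from any state. As long as changing the mark or the candidate (or both) of a single round raises $\Psi$ by more than $\xi:=1/(2\ell^3)$, make such a change. By \eqref{eq:small}, $0\le\Psi\le3n\ell$, so there are at most $6n\ell^4$ changes. All numbers involved are rationals of polynomial length, so the algorithm runs in polynomial time. From now on, all quantities refer to the final state.

\paragraph{Step 2: Losses and gains.}
We view a change to round $r$ as first \emph{vacating} it, so that it contributes nothing, and then \emph{refilling} it. Let $p_r,z_r,q_r,L_r$ be the decreases in $F,Z,Q,\Psi$ caused by vacating $r$. For a reserved round, $p_r=z_r=0$ and $q_r=v_r\le\Delta$. For an ordinary round whose winner is approved by the set $B_r$,
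\[
p_r=\sum_{i\in B_r}\frac1{u_i},\qquad q_r=z_r=\sum_{i\in B_r}\min\Bigl\{1,\frac T{u_i}\Bigr\}\le Tp_r.
\]
Voter $i$ lies in exactly $u_i$ of the sets $B_r$, and $\min\{u,T\}\le h(u)$. Therefore
\begin{equation}\label{eq:sums}
\sum_rp_r=|\{i:u_i>0\}|\le n,\qquad
\sum_rz_r=\sum_i\min\{u_i,T\}\le nT,\qquad
\sum_rq_r\le Q.
\end{equation}
Moreover,
\begin{equation}\label{eq:loss}
L_r=p_r+\eta\lambda z_r+(1-\eta)\lambda\bigl(\psi(Q)-\psi(Q-q_r)\bigr).
\end{equation}
If $Q>0$, concavity and $\psi(0)=0$ give $\psi(Q)-\psi(Q-q_r)\le\psi(Q)q_r/Q$. If $Q=0$, all $q_r$ vanish. In both cases \eqref{eq:sums} yields $\sum_rL_r\le n+\lambda nT$.

The \emph{gain} of a refill is the increase in $\Psi$ over the state in which that round is vacant. No term of $\Psi$ decreases under a refill, so the gain is at least the increase in $F$. By the stopping rule, every refill of $r$ has gain at most $L_r+\xi$. Hence, if we pick one refill for each round and evaluate each separately, then
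\begin{equation}\label{eq:gains}
\text{the sum of their gains is at most } n+\lambda nT+\ell\xi\le(1+\gamma/4)n.
\end{equation}

\paragraph{Step 3: The outcome provides EJR+.}
Suppose not. Then some $(\sigma,\tau)$-cohesive group $S$ agrees in a round $r_0$ and has $u_i<d:=\lfloor\sigma\tau/n\rfloor$ for all $i\in S$. Take $\varepsilon$ from Lemma~\ref{lem:slack}, and let $d':=\min\{d,T\}$. Since
\[
2\sqrt{d/\ell}\le\kappa+\frac d{\kappa\ell}=\kappa+\frac{dn}{\OPT}\le\kappa+\lambda d,
\]
the lemma gives $\varepsilon+\lambda d\ge\hat\rho-\kappa$. Also $\varepsilon+\lambda d\ge\lambda$, so $\varepsilon+\lambda d\ge\lambda T$. As $\varepsilon\ge0$, we obtain
\begin{equation}\label{eq:eps}
\varepsilon\ge\lambda(T-d').
\end{equation}

Fix $i_0\in S$. In each of $\tau$ rounds witnessing cohesiveness, let $S_r$ be a set of $\sigma$ members of $S$ who agree in that round. In the other rounds, let $S_r:=\{i_0\}$. Put $g_r:=|S_r|/d$, so that $\sum_rg_r\ge(1+\varepsilon)n$ by Lemma~\ref{lem:slack}.

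Refill $r$ as an ordinary round with a candidate approved by all of $S_r$. This raises $F$ by at least $g_r$, and it raises each of $Z$ and $Q$ by at least $|S_r|\min\{1,T/d\}=g_rd'$. By \eqref{eq:gains}, $\varepsilon\le\gamma/4$, and so
\begin{equation}\label{eq:gsmall}
g_r\le\alpha\sigma/d=1+\varepsilon\sigma\le1+\gamma n/4\le\gamma n/3.
\end{equation}
In particular, $g_rd'\le\Delta$. Define
\[
\mu:=\eta\lambda+(1-\eta)\lambda\,\psi'(Q+\Delta)\in[\eta\lambda,\lambda].
\]
As $\psi$ is nondecreasing and concave, the refill of $r$ has gain at least $G_r:=g_r(1+\mu d')$. By \eqref{eq:eps} and $\mu\le\lambda$,
\[
\sum_rG_r\ge n(1+\varepsilon+\mu d')\ge n+\mu nT.
\]

We need a small additional margin, which we find in one of three ways.
\begin{itemize}
\item If $|S|>\sigma$, refill $r_0$ with a candidate approved by all of $S$. This raises $F$ by at least $g_{r_0}+1/d$.
\item If $|S|=\sigma$ and $u_{i_0}>0$, take an ordinary round $r$ with $i_0\in B_r$. Here $i_0\in S_r$, and her contribution to the increase in $F$ is $1/u_{i_0}\ge1/(d-1)\ge1/d+1/d^2$.
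\item If $|S|=\sigma$ and $u_{i_0}=0$, then $\sum_rp_r\le n-1$.
\end{itemize}
In the first two cases, increase $G_r$ by $\ell^{-2}$ for the round in question. As $d\le\ell$, it remains a lower bound on the gain of a refill. In all three cases we now have
\begin{equation}\label{eq:margin}
\sum_r(G_r-p_r)\ge\mu nT+\ell^{-2},\qquad G_r\le L_r+\xi,\qquad G_r\le2g_r+1\le\gamma n,
\end{equation}
where the last bound uses \eqref{eq:small} and \eqref{eq:gsmall}.

Let $R:=\{r:q_r\le\Delta\}$. A round outside $R$ is ordinary and has $p_r\ge q_r/T>\gamma n\ge G_r$. Dropping these rounds from the sum in \eqref{eq:margin} cannot decrease it, so
\begin{equation}\label{eq:contra}
\sum_{r\in R}(L_r-p_r)\ge\mu nT+\ell^{-2}-\ell\xi>\mu nT.
\end{equation}

First suppose that $Q\le(1-\eta)nT$. For $r\in R$, we use \eqref{eq:loss}, $z_r\le q_r$, concavity and \eqref{eq:lip} to get
\[
L_r-p_r\le\bigl(\eta\lambda+(1-\eta)\lambda\psi'(Q-\Delta)\bigr)q_r\le(\mu+\eta^2\lambda)q_r\le(1+\eta)\mu q_r.
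\]
By \eqref{eq:sums}, the sum in \eqref{eq:contra} is at most $(1+\eta)\mu Q\le\mu nT$, a contradiction.

Now suppose that $Q>(1-\eta)nT$. Then $\psi$ is constant on $[Q-\Delta,\infty)$. So $\mu=\eta\lambda$, and $L_r-p_r=\mu z_r$ for $r\in R$. By \eqref{eq:sums}, the sum in \eqref{eq:contra} is again at most $\mu nT$. This contradiction proves that the outcome provides EJR+.

\paragraph{Step 4: Welfare.}
Let $X:=\sum_i(u_i-h(u_i))$, a sum of nonnegative terms. The welfare $W$ satisfies $W\ge Q+X$. We may assume that $W<\rho\,\OPT$, and we bound $Q$ and $X$ in turn.

Suppose that $Q+\Delta\le(1-3\eta)nT$. Then refilling any round $r$ as a reserved round has gain exactly $(1-\eta)\lambda v_r$. These gains sum to $(1-\eta)(1+2\eta)n\ge(1+\eta/2)n$, contrary to \eqref{eq:gains}. Hence
\begin{equation}\label{eq:Q}
Q\ge(1-4\eta)nT\ge nT/2.
\end{equation}

Next, the terms of $h(u)$ with $j>T/\eta$ are less than $\eta$, so $h(u)\le\eta u+T/\eta$. Thus $(1-\eta)(u+1)\le u-h(u)+2T/\eta$. Refilling $r$ as an ordinary round with its top candidate has gain at least
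\[
\sum_{i\in K_r}\frac1{u_i+1}\ge\frac{k_r^2}{\sum_{i\in K_r}(u_i+1)}\ge\frac{(1-\eta)k_r^2}{X+2k_rT/\eta}.
\]
By \eqref{eq:gains},
\begin{equation}\label{eq:second}
\sum_r\frac{k_r^2}{X+2k_rT/\eta}\le(1+3\eta)n.
\end{equation}

We apply \eqref{eq:second} twice. First, by \eqref{eq:Q}, each denominator is at most $X+4Q/\eta\le4W/\eta$. Hence $\sum_rk_r^2\le8nW/\eta$, and
\[
\sum_{r:\,k_r>\gamma n}k_r\le\frac{8W}{\gamma\eta}\le\frac{8\rho}{\gamma\eta}\OPT\le\eta\,\OPT.
\]
So the rounds with $k_r\le\gamma n$ contribute at least $(1-\eta)\OPT$ to $\OPT$. In particular, $\sum_rv_r\ge(1-\eta)\OPT$. This gives $n/\lambda\ge(1-3\eta)\OPT$ and therefore
\begin{equation}\label{eq:T}
nT\ge(1-3\eta)\max\{\hat\rho-\kappa,0\}\,\OPT.
\end{equation}

Second, restrict \eqref{eq:second} to the rounds with $k_r\le\gamma n$. Their denominators are at most $X+\eta^2nT$. By Cauchy--Schwarz, their numerators sum to at least $(1-\eta)^2\OPT^2/\ell$. Hence
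\begin{equation}\label{eq:X}
X+\eta^2nT\ge\frac{(1-\eta)^2}{1+3\eta}\cdot\frac{\OPT^2}{n\ell}\ge(1-5\eta)\kappa\,\OPT.
\end{equation}
Combining \eqref{eq:Q}, \eqref{eq:X} and \eqref{eq:T}, we conclude that
\[
W\ge Q+X\ge(1-5\eta)(nT+\kappa\,\OPT)\ge(1-8\eta)\hat\rho\,\OPT\ge(1-10\eta)\rho\,\OPT,
\]
as required. \qed

\section{Omitted Proofs in Section~\ref{sec:horizon}}\label{app:horizon}

\subsection{Proof of Corollary~\ref{cor:horizon}}
Part (i) follows from Theorem~\ref{thm:main} and \eqref{eq:range}.

For (ii), if $n$ divides $\ell$, then $\rho_1=2/\sqrt n$, and we apply Propositions~\ref{prop:lower} and~\ref{prop:pav}. If $\ell/n^{3/2}\to\infty$, then $\delta(1)\le n/\ell=o(n^{-1/2})$. So $\rho_1\sim\rho_2\sim2/\sqrt n$, and Theorem~\ref{thm:main} applies.

For (iii), the minimizers in \eqref{eq:rho} are $o(n)$ by \eqref{eq:range}. For $s=o(n)$, we have $\delta(s)=(n-s)/(s\ell)\sim1/(bs)$. For real $s>0$, the AM--GM inequality with three and five terms gives
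\[
\frac1{bs}+2\cdot\sqrt{\frac sn}\ge3(bn)^{-1/3},\qquad
\frac1{bs^2}+4\cdot\frac12\sqrt{\frac sn}\ge5(16bn^2)^{-1/5}.
\]
Equality holds at some $s=\Theta(n^{1/3})$ and some $s=\Theta(n^{1/5})$, respectively. Rounding these values to integers changes the expressions by a factor $1+o(1)$. The two right-hand sides are therefore asymptotic to $\rho_1$ and $\rho_2$, and Theorem~\ref{thm:main} applies.

For (iv), \eqref{eq:range} lets us restrict attention to $s\le\sqrt{n/8}$ when $n$ is large. In this range, $|\alpha s-\sqrt2s|\le s/n\le1/(8s)$. The integer $p$ nearest to $\sqrt2s$ satisfies
\[
|\sqrt2s-p|=\frac{|2s^2-p^2|}{\sqrt2s+p}\ge\frac1{4s}.
\]
Hence the fractional part of $\alpha s$ is at least $1/(8s)$, and $\delta(s)=\Omega(s^{-2})$.

Conversely, starting from $(1,1)$, the map $(p,s)\mapsto(3p+4s,2p+3s)$ generates solutions of $2s^2-p^2=1$. At each step $s$ grows by a factor between $3$ and $6$. The solutions in our range satisfy $0<\alpha s-p<1/s$, so $\delta(s)=O(s^{-2})$ for them. It follows that, for $j\in\{1,2\}$, $\rho_j$ is within a constant factor of $\min_s(s^{-j-1}+\sqrt{s/n})$. This minimum is $\Theta(n^{-2/5})$ for $j=1$ and $\Theta(n^{-3/7})$ for $j=2$. Theorem~\ref{thm:main} completes the proof. \qed

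\subsection{Proof of Proposition~\ref{prop:static}}
The lower bound is in Proposition~\ref{prop:lower}. For the upper bound, let $\rho:=\rho_1$, and assume that $n$ is large enough that $\rho\le1/4$.

We apply majoritarian portioning \cite{apportionment}. In step $j$, choose a candidate approved by the most remaining voters, let $S_j$ be the set of these voters, and remove them. The sets $S_j$ partition $N$. Write $s_j:=|S_j|$, so that $s_1=\bar k$. Give the $j$th candidate $d_j:=\lfloor\alpha s_j\rfloor$ rounds, and give all remaining rounds to the first candidate.

If a group $S$ agrees, then the first $S_j$ that meets $S$ has $s_j\ge|S|$. So some member of $S$ has satisfaction at least $\lfloor\alpha|S|\rfloor$. This gives EJR+, since $\sigma\le|S|$ and $\tau\le\ell$ whenever $S$ is $(\sigma,\tau)$-cohesive.

The welfare $W$ is at least $\sum_j((\alpha s_j-d_j)\bar k+d_js_j)$. The term with $j=1$ equals $\alpha\bar k^2=\kappa\,\OPT$. Applying Lemma~\ref{lem:group} to the other terms gives
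\[
\frac W\OPT\ge\kappa+(1-\rho)(1-\kappa)\max\{\rho-\kappa,0\}\ge(1-2\rho)\rho.
\]
The price of each of the three axioms on static elections is therefore at most $1/\rho+4$. \qed

\end{document}
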